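# Long-Tailed Training Is Continual Learning: An Exact Limit for SGD and a Test-Error Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that ordinary training on long-tailed data is itself a Continual Learning (CL) algorithm. As the imbalance factor grows, SGD with cross-entropy follows a learner that takes the classes from Head to Tail, fits each new group by the gradient projection of Gradient Episodic Memory, and never forgets. The result describes the training path and covers deep networks with all layers trained. For linear classifiers on separable data, it holds at every constant learning rate. We then show that this implicit learner can be too stable for Long-Tailed Recognition (LTR). On explicit linear problems in dimension $d+2$, a continual learner that may give up Head margin reaches any fixed balanced test error with a number of Tail samples independent of $d$. Joint training needs $\Omega(d)$ Tail samples under every choice of class weights, class margins, logit adjustment, weight decay and gradient-descent stopping time.

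## 1 Introduction

In many datasets a few Head classes supply most of the examples, although the classifier is judged equally on the rare Tail classes. One family of remedies modifies a single joint objective through weights, margins or logit offsets [2, 3, 4]. Another trains in stages [2, 5].

Molahasani, Greenspan and Etemad [1] proposed treating the stages as a CL problem. They showed that the long-tailed minimizer lies within $O(1/\sqrt{\mathrm{IF}})$ of a Head minimizer, where $\mathrm{IF}$ is the imbalance factor. They also showed that a CL objective locally bounds the balanced training loss. They restrict their connection to objectives, explicitly excluding trajectories. Their evidence on test error is empirical, and they leave necessary conditions on the stability–plasticity trade-off open. This raises the question: *Is long-tailed training really a continual learning process, and can explicit continual learning provably generalize better?*

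We answer both parts affirmatively. Our contributions are as follows.

① **Equivalence of Trajectories:** SGD on long-tailed data approaches an explicit flow, with no assumption of convexity, width or separability (Theorem 3.6).

② **Identification of the Continual Learner:** This flow learns the partitions in order, by the projection of Gradient Episodic Memory (GEM) [6]. It holds every old margin above a floor that never falls (Theorem 3.4).

③ **Exact Timetable:** If the network remains trainable, a partition of frequency $\mathrm{IF}^{-a}$ is learned by step $\mathrm{IF}^{a+o(1)}$. For smooth networks, the weights at step $\mathrm{IF}^s$ then have a deterministic limit (Theorems 3.5 and 3.8).

④ **Test-Error Separation:** Dropping the floors gives a class-wise test bound that does not charge the Tail for the difficulty of the Head (Theorem 3.10). Joint training admits no such bound. Neither does sequential projection onto floors that never fall (Theorem 3.13).

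## 2 Related Work

Implicit-bias theory describes the limit of infinite training time [7, 8], whose max-margin conditions do not involve class frequencies. Imbalanced dynamics have been solved in special models [9, 10]. Evron et al. [11] and Schliserman et al. [12] show that *explicitly sequential*, weakly regularized training performs margin projections. In our results, the task sequence and the projections arise from joint training alone.

The closest trajectory result is by Xiao and Jia [13]. They approximate gradient descent for linear logistic regression from a large initialization, using a time change of the kind we use. Their sample weights are fixed, which corresponds to a single partition here. Appendix A gives further context and credits the tools we borrow.

## 3 Proposed Approach

### 3.1 Training on Long-Tailed Distributions

The $K$ classes are split into $N$ class-disjoint partitions with data $\mathcal D^1,\dots,\mathcal D^N$. We write $\Lambda=\log\mathrm{IF}$ and let $\mathrm{IF}\to\infty$ along a sequence. Let $\mu_j^\Lambda$ be the empirical distribution of $\mathcal D^j$, and let $\pi_j$ be the probability of sampling from it. Without re-sampling, $\pi_j=|\mathcal D^j|/|\mathcal D|$.

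**Assumption 3.1 (Data).** Each $\mu_j^\Lambda$ converges weakly to a distribution $\mu_j$ whose compact support $Z_j$ contains $\mathcal D^j$. Moreover,
$$\pi_j=\mathrm{IF}^{-a_j+o(1)},\qquad 0=a_1<a_2<\dots<a_N .$$

The convergence holds almost surely for growing i.i.d. samples from fixed, compactly supported distributions. A Tail sample that stays fixed serves as its own limit. For the exponential profile of standard benchmarks, each class is a partition and $a_j=(j-1)/(K-1)$.

The network has weights $u$ and outputs $f(u,x)\in\mathbb R^K$. A *comparison* is a triple $\omega=(x,y,k)$ with $k\ne y$, and its *margin* is
$$q(u,\omega)=f_y(u,x)-f_k(u,x).$$
Let $\Omega_j$ be the set of comparisons with $(x,y)\in Z_j$.

**Assumption 3.2 (Network).** One of the following holds.

- **(S)** Both $f$ and $\nabla_uf$ are continuous in $(u,x)$. We set $\partial q=\{\nabla_uq\}$.
- **(R)** The sets $Z_j$ are finite and $f$ is a ReLU network. We let $\partial q$ be the convex hull of the backpropagated gradients of $q$, over all choices of slope in $[0,1]$ at the kinks.

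Let $p_k(u,x)$ be the softmax probabilities of the logits $\Lambda f(u,x)$. Each step draws a fresh batch, of any size, from $\sum_j\pi_j\mu_j^\Lambda$. Cross-entropy SGD is
$$u_{t+1}=u_t+h\cdot\operatorname*{avg}_{(x,y)\in\text{batch}}\ \sum_{k\neq y}p_k(u_t,x)\,g(u_t,x,y,k),\tag{1}$$
where $g\in\partial q$ is the computed gradient. We assume $h\to0$ and $\log(1/h)=o(\Lambda)$.

If $f$ is positively $L$-homogeneous in $u$, the factor $\Lambda$ is only a change of units. The weights $\theta=\Lambda^{1/L}u$ then follow ordinary SGD with learning rate $h\Lambda^{2/L-1}$. For other architectures, $\Lambda$ is a logit scale.

We measure progress by the *mistake clock*, which accumulates the probability given to wrong labels:
$$\tau_0=0,\qquad \tau_{t+1}=\tau_t+h\cdot\operatorname*{avg}_{(x,y)\in\text{batch}}\big(1-p_y(u_t,x)\big).$$

### 3.2 The Limiting Continual Learner

Define the worst margin and the perceptron loss of partition $j$ by
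$$Q_j(u)=\min_{\omega\in\Omega_j}q(u,\omega),\qquad P_j(u)=\int\Big(\max_kf_k(u,x)-f_y(u,x)\Big)\,d\mu_j .$$
The *level* of the network is
$$\Psi(u)=\min_j\big\{a_j+Q_j(u)_+\big\}.$$
If $a_i<\Psi(u)$, then every margin in $\Omega_i$ is at least the *floor* $\Psi(u)-a_i$. We call such a comparison, and its gradients, *tight* if its margin equals the floor.

For $z=(x,y)$, let $\mathcal S(u,z)$ be the convex hull of the following points:

- the pairs $(g,1)$, where $k\ne y$ attains the largest logit and $g\in\partial q(u,x,y,k)$;
- the pair $(0,0)$, if $y$ attains the largest logit.

Let $\mathcal A_j(u)$ be the set of $\mu_j$-integrals of measurable selections of $\mathcal S(u,\cdot)$. For $(w,m)\in\mathcal A_j(u)$, we call $w$ a *perceptron direction*. It is a negative generalized gradient of $P_j$, and $m$ is the fraction of mistakes, with ties counted fractionally.

**Definition 3.3.** Put
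$$V_j(u)=\begin{cases}\operatorname{conv}\bigcup\{\partial q(u,\omega):\omega\in\Omega_j,\ q(u,\omega)=Q_j(u)\},&Q_j(u)\ge0,\\[2pt] \{w/m:(w,m)\in\mathcal A_j(u)\},&Q_j(u)<0.\end{cases}$$
Let $F(u)$ be the convex hull of the sets $V_j(u)$ over the indices $j$ that attain the minimum in $\Psi(u)$. A *Head-to-Tail flow* is a Lipschitz curve with $u'(\tau)\in F(u(\tau))$ for almost every $\tau$.

> **Theorem 3.4.** Under Assumption 3.2, let $u(\cdot)$ be a Head-to-Tail flow and let $\psi(\tau)=\Psi(u(\tau))$.
>
> **(a) No forgetting.** The level $\psi$ is nondecreasing. Once it exceeds $a_i$, all of $Z_i$ remains correctly classified, with margin at least $\psi-a_i$.
>
> **(b) Learning a new partition.** For almost every $\tau$ with $\psi(\tau)=a_j$, there are $\kappa\ge0$ and a perceptron direction $w$ of partition $j$ such that
> $$u'=\kappa\cdot\operatorname*{argmin}_v\big\{\|v-w\|:\ \langle v,g\rangle\ge0\text{ for all tight }g\big\}.\tag{2}$$
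>
> **(c) Consolidation.** For almost every other $\tau$, we have $\psi'=\|u'\|^2$. If $u'\ne0$, then
> $$\frac{du}{d\psi}=\operatorname*{argmin}_v\big\{\|v\|:\ \langle v,g\rangle\ge1\text{ for all tight }g\big\}.\tag{3}$$
>
> The proof is in Appendix C.1.

Equation (2) is the quadratic program of GEM. Here the new-task loss is the perceptron loss, and there is a constraint for each tight comparison where GEM has one for each old task. Equation (3) raises all the floors by the smallest change in the weights. Partitions with $a_j>\psi$ have no influence on either phase.

### 3.3 Convex Case

> **Theorem 3.5.** Under Assumption 3.1, let the logits be linear in $\theta$ and continuous in $x$. Suppose some $\theta$ makes all margins in $\bigcup_j\Omega_j$ positive. Then the Head-to-Tail flow from $0$ is unique up to parametrization. It has exactly one point $U(s)$ at each level $s>0$ with $s\notin\{a_1,\dots,a_N\}$. For each such $s$, ordinary SGD with any constant learning rate and any fixed initialization satisfies
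> $$\frac{\theta_{\lfloor \mathrm{IF}^{\,s}\rfloor}}{\log\mathrm{IF}}\longrightarrow U(s)\quad\text{in probability.}$$
> The proof is in Appendix C.4.

For example, let the Head margin be $\langle u,(1,0)\rangle$, let the Tail margin be $\langle u,(-1,1)\rangle$, and let $a_2=1$. Then $U(s)=(s,0)$ for $s<1$. At level $1$, equation (2) projects the Tail direction $(-1,1)$ to $(0,1)$, and the weights move to $(1,1)$. Afterwards $U(s)=(s,2s-1)$. The max-margin direction $(1,2)$ is approached only as $s\to\infty$.

### 3.4 Extension to Deep Networks

> **Theorem 3.6.** Under Assumptions 3.1 and 3.2, let $\mathcal B$ be compact and suppose $\operatorname{dist}(u_0,\mathcal B)\to0$. Fix $T,R,\varepsilon>0$. With probability tending to one, there is a Head-to-Tail flow $u(\cdot)$ starting in $\mathcal B$ with the following property. At every step $t$ before $\tau_t$ first exceeds $T$ or $\|u_t\|$ first exceeds $R$,
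> $$\|u_t-u(\tau_t)\|\le\varepsilon,\qquad\text{and}\qquad\Big|\frac{\log t}{\log\mathrm{IF}}-\Psi(u(\tau_t))\Big|\le\varepsilon\ \text{ if }\tau_t\ge\varepsilon.$$
> The proof is in Appendix C.2.

A bounded interval of the mistake clock thus spans polynomially many steps in $\mathrm{IF}$, during which the weights can move by a distance comparable to their norm. The correspondence runs in both directions. Any ordered list of class-disjoint tasks $\mu_1,\dots,\mu_N$ arises from a long-tailed dataset, by choosing the counts.

For a deep homogeneous network with a fixed initial $\theta_0$, we have $u_0\to0$. The theorem can then be applied from the first step at which $\|u_t\|\ge\delta$, for any $\delta>0$, with $\mathcal B$ the sphere of radius $\delta$.

A nonconvex flow may stall on a partition that it cannot fit. The next condition excludes this.

**Assumption 3.7 (Trainability from $u^\circ$ to level $\bar s$).** Every flow from $u^\circ$ stays in one compact set $\mathcal U$ while $\psi\le\bar s$. There is $\gamma>0$ such that, at each $u\in\mathcal U$, some unit vector $e$ satisfies $\langle e,g\rangle\ge\gamma$ for all margin gradients $g$.

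> **Theorem 3.8.** Under Assumptions 3.1, 3.2 and 3.7, let $u_0\to u^\circ$ and $\Psi(u^\circ)<s<\bar s$.
>
> **(a)** $\Psi(u_{\lfloor\mathrm{IF}^s\rfloor})\to s$ in probability. In particular, with probability tending to one, every partition with $a_j<s$ is classified correctly at that step.
>
> **(b)** Suppose (S) holds and $\nabla_uq$ is locally Lipschitz in $u$, uniformly in $\omega$. Then the flow from $u^\circ$ is unique up to parametrization below level $\bar s$. If $s\notin\{a_1,\dots,a_N\}$, it has exactly one point $U(s)$ at level $s$, and $u_{\lfloor\mathrm{IF}^s\rfloor}\to U(s)$ in probability.
>
> The proof is in Appendix C.3.

Trainability can be verified at every depth for networks with a linear skip branch.

> **Proposition 3.9.** Let $u=(v_1,v_2)$ and let $f=f^{\rm lin}(v_1,x)+f^{\rm deep}(v_2,x)$ satisfy Assumption 3.2. Suppose that $f^{\rm lin}$ is linear in $v_1$ and can by itself make all margins positive. Suppose that $f^{\rm deep}$ is positively $L$-homogeneous in $v_2$, and in case (R) that it is a bias-free feedforward network. Then Assumption 3.7 holds for every $u^\circ$ and $\bar s$. The proof is in Appendix C.4.

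### 3.5 Continual Learning with Released Floors

Joint training has no choice about its floors. An explicit continual learner can lower them, and the following one retains only the signs of the old margins.

**Algorithm 1: Head-to-Tail replay**

1. Start from an anchor $\theta_0$ trained on separate data, such as a held-out half of the Head.
2. Fix an order on the training comparisons: by class, then sample index, then wrong label.
3. For $j=1,\dots,N$: while some comparison from $\mathcal D^1\cup\dots\cup\mathcal D^j$ has $q(\theta,\omega)\le0$, take the first one and set $\theta\leftarrow\theta+\frac12\nabla q(\theta,\omega)$. Call the result $\theta_j$.
4. Return $\theta_N$.

Now let class $c$ have $n_c$ i.i.d. samples, with no limit taken. Let $\mathrm{err}_c$ be its test error, counting ties as errors. Let $\Theta^\star\neq\emptyset$ be the set of weights with all margins at least $1$ on the supports of the class distributions. Put $\Delta_j=\operatorname{dist}(\theta_{j-1},\Theta^\star)$.

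> **Theorem 3.10.** Condition on $\theta_0$. Suppose that, within distance $3\Delta_1$ of $\theta_0$, the margin gradients have norm at most $1$ and are $\beta$-Lipschitz, with $\beta\Delta_1^2\le1$. Then $\Delta_1\ge\dots\ge\Delta_N$, and every class $c$ in partition $j$ satisfies
> $$\mathbb E\,\mathrm{err}_c(\theta_N)\le\frac{4\,\mathbb E\Delta_j^2}{n_c+1}.$$
> The proof is in Appendix C.5.

A class pays only for the distance that remains when it arrives. The proof is the classical perceptron argument [14, 15]. The new point is that joint training cannot match the bound.

### 3.6 Separation from Joint Training

Consider a linear classifier with one Head class, $y=+1$, and one Tail class, $y=-1$. Write $\phi_i=y_ix_i$.

**Definition 3.11.** A vector $\theta$ is a *joint solution* if there is an objective
$$\mathcal L(v)=\sum_{i\in\text{Head}}\ell_H(\langle v,\phi_i\rangle)+\sum_{i\in\text{Tail}}\ell_T(\langle v,\phi_i\rangle),$$
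with $\ell_H$ convex and nonincreasing and $\ell_T$ arbitrary, such that $\|\theta\|\le3\|v\|$ whenever $\mathcal L(v)\le\mathcal L(\theta)$.

The two losses absorb class weights, margins, temperatures and logit offsets. They may be tuned with full knowledge of the test distribution.

> **Proposition 3.12.** The following are joint solutions:
>
> 1. every minimizer of $\mathcal L+\lambda\|\cdot\|^2$ with $\lambda>0$;
> 2. every gradient descent iterate from zero on $\mathcal L+\lambda\|\cdot\|^2$ with $\lambda\ge0$, if this objective is convex and smooth and the step is at most the inverse smoothness constant;
> 3. the result of successive projections, starting from zero, onto nonempty sets $\{\text{Head margins}\ge m_H,\ \text{Tail margins}\ge m_T\}$ whose floors $m_H,m_T\in[-\infty,\infty)$ never decrease;
> 4. with probability tending to one, the SGD iterate of Theorem 3.5, if the sets $Z_j$ are finite.
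>
> The proof is in Appendix C.6.

> **Theorem 3.13.** There are absolute constants $C,c>0$ with the following property. For every $d\ge64$ there is a linearly separable problem in the unit ball of $\mathbb R^{d+2}$ such that, for all sample sizes $n_H\ge n_T\ge1$:
>
> **(a)** Algorithm 1, anchored at the shortest vector with margin at least $40$ on a held-out half of the Head, has expected balanced test error at most $C/n_T$.
>
> **(b)** If $n_T\le d/64$, then with probability at least $1-Ce^{-cd}-Ce^{-cn_H}$, every classifier $\operatorname{sign}(\langle\theta,x\rangle+b)$ with $\theta$ a joint solution and $b\in\mathbb R$ has balanced test error at least $1/8$.
>
> The proof is in Appendix C.7.

The free threshold $b$ covers post-hoc logit adjustment. No amount of Head data removes the gap. Item 3 of Proposition 3.12 also gives a necessary condition on stability and plasticity: on these problems, a learner of that projection type can succeed with few Tail samples only if it lowers a floor.

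**Limitations.** The trajectory theorems are limits in $\log\mathrm{IF}$, without a rate, for a fixed network and fixed class distributions. They do not include momentum or weight decay. ReLU networks require finite supports, and for a stalled flow we describe only a bounded interval of the mistake clock. The separation is a worst-case result for linear models in Euclidean geometry. We report no experiments.

## 4 Conclusion

The connection between LTR and CL holds for the training path itself. Under growing imbalance, SGD becomes a Head-to-Tail learner that uses the projection of GEM and keeps margin floors set by the class frequencies. Explicit CL adds the freedom to lower those floors. That freedom can reduce the required number of Tail samples from $\Omega(d)$ to a constant, however the joint objective is rebalanced.

# Appendix

## A Related Works

**Long-Tailed Recognition.** It is known that majority classes are learned first [16]. Our results identify the path and the constraints that the earlier classes impose on it. Sagawa et al. [17] showed that a preference for small norm can favor memorizing a minority through noise. Our lower bound uses that mechanism and makes it hold simultaneously for all class-dependent losses and thresholds. Chen et al. [18] develop the CL view of LTR empirically.

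**Continual Learning.** Peng et al. [19] study learners that never forget by construction. Test bounds in terms of the distance to a source model are standard in hypothesis transfer [20].

**Tools.** Equation (3) is a sweeping process in the sense of Moreau [21]. Constraints that emerge from separated scales appear in convex dynamics in [22]. We use the differential inclusion method [23] and the chain rule for backpropagation [24]. Proposition 3.9 adapts the perceptron-type argument of [25]. The norm comparison for gradient descent in Proposition 3.12 is known; see, for example, [26].

## B Notation and Basic Facts

We write $r_+=\max(r,0)$, and "flow" means Head-to-Tail flow. In Appendices C.1–C.4, $C\ge1$ bounds $|q|$ and the norms of all margin gradients on the ball of weights under consideration.

**(F1)** A Lipschitz function of one variable has derivative zero almost everywhere on each level set. If one function lies above another near a point, they agree at that point, and both are differentiable there, then their derivatives agree. We say that the functions *touch*.

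**(F2)** The map $\partial q$ is locally bounded and has a closed graph. Along any Lipschitz curve, for almost every $\tau$,
$$\tfrac{d}{d\tau}q(u(\tau),\omega)=\langle g,u'(\tau)\rangle\quad\text{for all }\omega\text{ and all }g\in\partial q(u(\tau),\omega).$$
In case (S) this is the chain rule. In case (R) there are finitely many preactivations. By (F1), each has derivative zero almost everywhere on its zero set, so the slope chosen at a kink does not matter.

**(F3)** The integral of a bounded measurable map with nonempty compact convex values in Euclidean space is compact and convex. Its support function is the integral of the support functions [27]. This applies to $\mathcal A_j(u)$. For $(w,m)\in\mathcal A_j(u)$,
$$1\ge m\ge\mu_j\big(\max\nolimits_kf_k>f_y\big)\ge P_j(u)/C .$$
Since $Z_j$ is the support of $\mu_j$, we have $P_j(u)>0$ exactly when $Q_j(u)<0$. Hence $V_j(u)$ and $F(u)$ are well defined, compact and convex.

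**(F4)** By Definition 3.3, every element of $F(u)$ is a convex combination of gradients of comparisons $\omega\in\Omega_i$ that satisfy $a_i\le\Psi(u)$ and $q(u,\omega)\le\Psi(u)-a_i$.

## C Proofs

### C.1 Proof of Theorem 3.4

*Proof Sketch.* Every tight margin changes at the same rate as the level. This gives the optimality conditions of (2) and (3).

*Proof.* The functions $\psi$ and $Q_j\circ u$ are Lipschitz. Discard the null set of times at which one of them is not differentiable, or at which (F1) or (F2) fails.

If $\omega\in\Omega_i$ is tight, then $a_i+q(u(\cdot),\omega)$ touches $\psi$ from above. Therefore
$$\langle g,u'\rangle=\psi'\quad\text{for every tight }g.\tag{4}$$

Suppose $\psi\notin\{a_1,\dots,a_N\}$. Then $F(u)$ is the convex hull of the tight gradients. Since $u'\in F(u)$, averaging (4) gives $\psi'=\|u'\|^2$. If $u'\neq0$, then $u'/\|u'\|^2$ is feasible in (3). Every feasible $v$ has $\langle v,u'\rangle\ge1$, and hence $\|v\|\ge1/\|u'\|$. This proves (c).

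On each set $\{\psi=a_j\}$ we have $\psi'=0$. Thus $\psi'\ge0$ almost everywhere, which proves (a).

Now suppose $\psi=a_j$. By (4), all tight gradients are orthogonal to $u'$. There are three cases.

- If $Q_j>0$, then $u'$ is a combination of tight gradients, so $u'=0$.
- If $Q_j=0$, the margins defining $V_j$ touch $Q_j\circ u$, whose derivative is zero. All of $F(u)$ is then orthogonal to $u'$, so again $u'=0$.
- If $Q_j<0$, there are $\lambda\in[0,1]$ and $(w,m)\in\mathcal A_j(u)$ with
$$u'=\kappa w+n,\qquad\kappa=\lambda/m,\tag{5}$$
where $n$ is a nonnegative combination of tight gradients of total weight $1-\lambda$.

In the first two cases (2) holds with $\kappa=0$. In the third, $u'$ lies in the cone of (2), and every $v$ in that cone satisfies
$$\langle\kappa w-u',\,v-u'\rangle=-\langle n,v\rangle\le0.$$
So $u'$ is the projection of $\kappa w$ onto the cone. Projection onto a cone commutes with nonnegative scaling, which proves (b). ∎

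### C.2 Proof of Theorem 3.6

*Proof Sketch.* Laplace's method identifies the mean update per unit of the mistake clock. The variance of the noise is controlled by that clock, however many steps are taken. Compactness then gives a flow.

Define
$$G_j(u)=\int(1-p_y)\,d\mu_j^\Lambda,\qquad H_j(u)=\int\sum_{k\ne y}p_k\,g\,d\mu_j^\Lambda,$$
and put $G=\sum_j\pi_jG_j$ and $b=G^{-1}\sum_j\pi_jH_j$. All of these depend on $\Lambda$.

**Lemma C.1.** If $u^\Lambda\to u$, then $\Lambda^{-1}\log G(u^\Lambda)\to-\Psi(u)$ and $\operatorname{dist}(b(u^\Lambda),F(u))\to0$.

*Proof.* For $\omega=(x,y,k)$, let $E(u,\omega)=\max_lf_l(u,x)-f_k(u,x)$. Then
$$K^{-1}e^{-\Lambda E}\le p_k\le e^{-\Lambda E},\qquad\min_{\Omega_j}E(u,\cdot)=Q_j(u)_+ .$$
Also $E(u^\Lambda,\cdot)\to E(u,\cdot)$ uniformly. By weak convergence, each nonempty relatively open subset of $Z_j$ eventually has $\mu_j^\Lambda$-mass bounded away from zero. It follows that
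$$\Lambda^{-1}\log G_j(u^\Lambda)\to-Q_j(u)_+ .$$
It also follows that the probability measure $p_k\,d\mu_j^\Lambda/G_j$ on $\Omega_j$ concentrates on every neighborhood of the minimizers of $E(u,\cdot)$.

The displayed limit proves the first claim. Moreover, $b$ is the average of the bounded vectors $H_j/G_j$ with weights $\pi_jG_j/G$. These weights vanish unless $j$ attains the minimum in $\Psi(u)$. It remains to show that $\operatorname{dist}(H_j/G_j,V_j(u))\to0$.

If $Q_j(u)\ge0$, then $E(u,\cdot)=q(u,\cdot)$ on $\Omega_j$. The claim follows from concentration and the closed graph of $\partial q$.

If $Q_j(u)<0$, write $(H_j,G_j)=\int\sigma^\Lambda\,d\mu_j^\Lambda$, where $\sigma^\Lambda(z)=\sum_{k\ne y}p_k\,(g,1)$ is evaluated at $u^\Lambda$. When $z^\Lambda\to z$, the labels that are not maximal at $(u,z)$ lose all their probability. Hence every limit point of $\sigma^\Lambda(z^\Lambda)$ lies in $\mathcal S(u,z)$.

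By Skorokhod's theorem, choose $z^\Lambda\sim\mu_j^\Lambda$ converging almost surely to $z\sim\mu_j$. For every vector $\zeta$, Fatou's lemma gives
$$\limsup\,\langle\zeta,(H_j,G_j)\rangle\le\int\max_{\mathcal S(u,z)}\langle\zeta,\cdot\rangle\,d\mu_j .$$
By (F3), every limit point of $(H_j,G_j)$ lies in $\mathcal A_j(u)$ and has a positive last coordinate. Dividing by that coordinate finishes the proof. ∎

*Proof of Theorem 3.6.*

**Step 1: The noise vanishes.** Let $t^*$ be the first step with $\tau_t>T+1$ or $\|u_t\|>R+1$. It is finite, because for fixed $\Lambda$ the clock increments are bounded below on the ball.

Write $u_{t+1}-u_t=hX_t$ and $\tau_{t+1}-\tau_t=hY_t$. For $t<t^*$ we have $\|X_t\|\le CY_t$ and $0<Y_t\le1$. Given the past, $Y_t$ has mean $G(u_t)$ and $X_t$ has mean $G(u_t)b(u_t)$. Therefore
$$M_t=h\sum_{i<t}\big(X_i-b(u_i)Y_i\big),\qquad \tilde M_t=h\sum_{i<t}\big(Y_i-G(u_i)\big),$$
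stopped at $t^*$, are martingales. Their second moments are at most
$$4C^2h^2\,\mathbb E\sum_{i<t^*}Y_i^2\le4C^2h\,(T+1+h).$$
By Doob's inequality, both stay below $h^{1/4}$ in norm with probability $1-O(\sqrt h)$.

It suffices to prove the conclusion on this event for all large $\Lambda$. Suppose it fails along a sequence of sample paths in the event.

**Step 2: Limits are flows.** The linear interpolations of the points $(\tau_t,u_t)$, $t\le t^*$, are $C$-Lipschitz. Along a subsequence, $\tau_{t^*}\to T^*$ and the interpolations converge uniformly to a curve $u(\cdot)$ on $[0,T^*]$ that starts in $\mathcal B$. Every step covered by the theorem has $\tau_t\le\tau_{t^*}-1/C$, so its clock value eventually lies in $[0,T^*]$. Thus the first inequality of the theorem eventually holds for this curve.

Let $\bar u^\Lambda(\tau)=u_t$ for $\tau\in[\tau_t,\tau_{t+1})$. Then
$$u_t=u_0+\int_0^{\tau_t}b(\bar u^\Lambda(\tau))\,d\tau+M_t .$$
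By Fatou's lemma, the increment of $\langle\zeta,u\rangle$ over any interval is at most the integral of $\limsup\langle\zeta,b(\bar u^\Lambda)\rangle$ over that interval. Differentiating and applying Lemma C.1 gives
$$\langle\zeta,u'(\tau)\rangle\le\max_{F(u(\tau))}\langle\zeta,\cdot\rangle$$
for almost every $\tau$, simultaneously for a countable dense set of $\zeta$. Since $F(u(\tau))$ is compact and convex, $u(\cdot)$ is a flow.

**Step 3: Counting steps.** Take covered steps $t=t(\Lambda)$ that violate the second inequality. Pass to a subsequence with $\tau_t\to\tau\ge\varepsilon$. Lemma C.1 and compactness give $G(u_i)=e^{-\Lambda(\psi(\tau_i)+o(1))}$, uniformly in $i\le t$. By Theorem 3.4, $\psi$ is nondecreasing.

Apply the bound on $\tilde M$ first to all steps before $t$, and then to those with $\tau_i\ge\tau-\delta$, where $0<\delta<\varepsilon$. This gives
$$ht\,e^{-\Lambda(\psi(\tau)+o(1))}\le\tau+o(1),\qquad\delta-o(1)\le ht\,e^{-\Lambda(\psi(\tau-\delta)-o(1))}.$$
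Recall that $\log(1/h)=o(\Lambda)$. Letting $\Lambda\to\infty$ and then $\delta\to0$ yields $\Lambda^{-1}\log t\to\psi(\tau)$, a contradiction. ∎

### C.3 Proof of Theorem 3.8

*Proof Sketch.* Trainability bounds the duration of each phase. With Lipschitz gradients, two flows in the same phase satisfy a Gronwall inequality in a suitable common time.

*Proof.* While $\psi\le\bar s$, Assumption 3.7 and (F4) give $\|u'\|\ge\gamma$ almost everywhere.

**Step 1: The phases have uniformly bounded duration.** By Theorem 3.4(c), consolidation takes total time at most $\bar s/\gamma^2$.

Consider a learning phase $\{\psi=a_j\}$ with $a_j\le\bar s$. It is an interval. Since $u'\ne0$, the proof of Theorem 3.4 shows that $Q_j<0$ and that (5) holds almost everywhere on it.

The integrand of $P_j$ is the maximum of $0$ and the negative margins of an example. By Fubini's theorem, for almost every $\tau$ it is differentiable in $\tau$ for $\mu_j$-almost every example. Each function attaining the maximum touches it. So (F2) and dominated convergence give $P_j'=-\langle w,u'\rangle$ for every perceptron direction $w$.

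Taking the inner product of (5) with $u'$ gives
$$\|u'\|^2=\lambda\langle w/m,u'\rangle=-\kappa P_j' .$$
In particular $\lambda\ge\gamma/C$. With (F3), we obtain
$$\gamma/C\le\kappa\le C/P_j,\qquad P_j'\le-\gamma^2m\le-\gamma^2P_j/C.\tag{6}$$
In case (R), $m$ is at least the smallest atom of $\mu_j$, which bounds the duration.

In case (S), choose $\delta>0$ such that no margin gradient changes by more than $\gamma/10$ within distance $3\delta$ of a point of $\mathcal U$. By (6), $P_j$ decays exponentially. By compactness, after a uniformly bounded time either the phase has ended, or the flow is within $\delta$ of some $\bar u\in\mathcal U$ with $\Psi(\bar u)=a_j$ and $P_j(\bar u)=0$.

Let $e$ be the unit vector of Assumption 3.7 at $\bar u$, and put $v=\bar u+\delta e$. During the phase, every comparison $\omega\in\Omega_i$ in (F4) satisfies
$$q(u,\omega)\le a_j-a_i\le q(\bar u,\omega).$$
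If $\|u-v\|\le2\delta$, this implies $\langle\nabla q(\bar u,\omega),\bar u-u\rangle\ge-3\gamma\delta/10$. Consequently
$$\langle\nabla q(u,\omega),v-u\rangle\ge\gamma\delta-\tfrac{3}{10}\gamma\delta-\tfrac2{10}\gamma\delta=\tfrac12\gamma\delta .$$
So $\|u-v\|^2$ starts at no more than $4\delta^2$ and decreases at rate at least $\gamma\delta$. The phase ends within a further time $4\delta/\gamma$.

Hence there is $\bar T$ such that no flow from $u^\circ$ has $\psi\le\bar s$ after time $\bar T$.

**Step 2: Proof of (a).** Apply Theorem 3.6 with $\mathcal B=\{u^\circ\}$, $T=\bar T+1$, $R=\max_{\mathcal U}\|u\|+2$ and a small $\varepsilon$.

At the last covered step, the flow has either passed time $\bar T$ or left $\mathcal U$. Its level therefore exceeds $\bar s$, and that step is at least $\mathrm{IF}^{\bar s-\varepsilon}$. The first step with $\tau_t\ge\varepsilon$ is at most $\mathrm{IF}^{\Psi(u^\circ)+O(\varepsilon)}$.

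For small $\varepsilon$, the step $t=\lfloor\mathrm{IF}^s\rfloor$ lies between these two. Therefore
$$\|u_t-u(\tau_t)\|\le\varepsilon,\qquad|\psi(\tau_t)-s|\le\varepsilon+o(1).\tag{7}$$
Since $\Psi$ is locally Lipschitz, (a) follows.

**Step 3: Proof of (b).** Let $\beta$ be a Lipschitz constant of the gradients on a ball containing $\mathcal U$. Let $u,\tilde u\in\mathcal U$ have the same level. A comparison that is tight at $u$ has at least as large a margin at $\tilde u$. Taylor's inequality therefore gives
$$\langle g,u-\tilde u\rangle\le\tfrac\beta2\|u-\tilde u\|^2\quad\text{for every }g\text{ tight at }u.\tag{8}$$
Applying Taylor's inequality to the maximal logits at $u$ and integrating gives, for every perceptron direction $w$ of partition $j$ at $u$,
$$\langle w,u-\tilde u\rangle\le P_j(\tilde u)-P_j(u)+\tfrac\beta2\|u-\tilde u\|^2.\tag{9}$$

We show that two flows entering a phase at the same point trace the same curve through it.

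In a consolidation phase, parametrize both flows by the level. This change of time is bi-Lipschitz. Each velocity is then a nonnegative combination of tight gradients of total weight at most $\gamma^{-2}$. Using (8) for both flows gives
$$\tfrac{d}{d\psi}\|u-\tilde u\|^2\le2\beta\gamma^{-2}\|u-\tilde u\|^2 .$$
By Gronwall's inequality, the curves coincide.

A learning phase ends exactly at the first zero of $P_j$. Indeed, $P_j$ is nonincreasing and positive almost everywhere during the phase, and it vanishes as soon as $\psi>a_j$.

Parametrize each flow by $r=\int\kappa\,d\tau$, where $\kappa=-\|u'\|^2/P_j'$. By (6), this change of time is locally bi-Lipschitz before the end of the phase. The velocity becomes $w+n/\kappa$, and the tight gradients in it have total weight at most $C/\gamma$. Add (8) and (9) for the two flows. The values of $P_j$ cancel, leaving
$$\tfrac{d}{dr}\|u-\tilde u\|^2\le2\beta(1+C/\gamma)\|u-\tilde u\|^2 .$$
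The curves agree on their common range of $r$. Neither can complete the phase first, since the other would then also have $P_j=0$.

Induction over the phases proves uniqueness. Step 2 shows that a flow reaching level $\bar s$ exists. During consolidation the level is strictly increasing and $\|du/d\psi\|\le1/\gamma$. So $U$ is well defined and Lipschitz near $s$, and (7) completes the proof. ∎

### C.4 Proofs of Proposition 3.9 and Theorem 3.5

*Proof of Proposition 3.9.* By compactness, some unit vector $v_1^\star$ gives all the margins of $f^{\rm lin}$ a value at least $\gamma>0$. The direction $e=(v_1^\star,0)$ satisfies the gradient condition of Assumption 3.7 everywhere. Along any flow it also gives $\|v_1(\tau)\|\ge\gamma\tau-\|v_1(0)\|$.

Euler's identity gives $\langle g,(v_1,v_2/L)\rangle=q(u,\omega)$ for all $g\in\partial q(u,\omega)$. In case (R) it holds because any admissible slope times the preactivation equals the activation.

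Put $J=\|v_1\|^2+\|v_2\|^2/L$. By (F4), $J'\le2\bar s$ while $\psi\le\bar s$. Hence
$$(\gamma\tau-\|v_1(0)\|)_+^2\le J(\tau)\le J(0)+2\bar s\tau .$$
This bounds $\tau$, and then $J$, uniformly over flows from $u^\circ$. ∎

*Proof of Theorem 3.5.* Put $u=\theta/\Lambda$. SGD with constant learning rate $\eta$ becomes (1) with $h=\eta/\Lambda$. We have $u_0\to0$ and $\Psi(0)=0$. Apply Proposition 3.9 with no deep branch, and then Theorem 3.8(b) with any $\bar s>s$. ∎

### C.5 Proof of Theorem 3.10

*Proof Sketch.* Few updates occur after a class arrives, and only an example that causes an update can be a leave-one-out error.

*Proof.* Assume inductively that $\Delta_j\le\Delta_1$. Let $\theta^\star\in\Theta^\star$ be nearest to $\theta_{j-1}$. If $\|\theta-\theta^\star\|\le\Delta_j$ and $q(\theta,\omega)\le0$, then
$$\langle\nabla q(\theta,\omega),\theta^\star-\theta\rangle\ge1-\tfrac\beta2\Delta_j^2\ge\tfrac12 .$$
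The update therefore lowers $\|\theta-\theta^\star\|^2$ by at least $\frac12-\frac14=\frac14$. The case $j=1$ keeps all iterates within $2\Delta_1$ of $\theta_0$, so every point used lies in the ball where the hypotheses hold. It follows that $\Delta_{j+1}\le\Delta_j$, and that stages $j,\dots,N$ together make at most $4\Delta_j^2$ updates.

Now run the algorithm with $n_c+1$ samples of class $c$. This does not affect $\Delta_j$. If a sample never causes an update, deleting it leaves the run unchanged, and the output classifies it correctly. Hence at most $4\Delta_j^2$ of these samples are misclassified by the run that omits them. For each sample, that event has probability $\mathbb E\,\mathrm{err}_c(\theta_N)$. Taking expectations finishes the proof. ∎

### C.6 Proof of Proposition 3.12

*Proof.* In each case, let $v$ satisfy $\mathcal L(v)\le\mathcal L(\theta)$.

1. Optimality gives $\|\theta\|\le\|v\|$.

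2. We may assume $\|v\|\le\|\theta\|$. Write $\mathcal F=\mathcal L+\lambda\|\cdot\|^2$, so that $\mathcal F(v)\le\mathcal F(\theta)$. Gradient descent with step $\eta$ does not increase $\mathcal F$, and it satisfies
$$\|\theta_{t+1}-v\|^2\le\|\theta_t-v\|^2+2\eta\big(\mathcal F(v)-\mathcal F(\theta_{t+1})\big).$$
The last term is nonpositive up to the iterate $\theta$. Thus $\|\theta-v\|\le\|v\|$, and so $\|\theta\|\le2\|v\|$.

3. Use the hinge losses $(m_H-\cdot)_+$ and $(m_T-\cdot)_+$ of the final floors. Then $\mathcal L(\theta)=0$, so $v$ lies in all of the sets. No projection increases the distance to $v$, which gives $\|\theta\|\le2\|v\|$.

4. Let $\varrho(s)>0$ be the least norm of a vector with margins at least $s-a_j$ on $Z_j$ for all $a_j<s$. By (F4) and linearity, the flow's distance to that vector does not increase up to level $s$. Hence $\|U(s)\|\le2\varrho(s)$.

   Adding a small multiple of a separator shows that $\varrho$ is continuous near $s$. Choose $s'<s$ close to $s$ with $3\varrho(s')>2\varrho(s)$. Eventually the training set contains every point of each $Z_j$. By Theorem 3.5, with probability tending to one the rescaled iterate meets the floors of level $s'$ and has norm at most $3\varrho(s')$. The hinge losses of these floors show that it is a joint solution. Definition 3.11 is invariant under positive scaling, so the iterate itself is one too. ∎

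### C.7 Proof of Theorem 3.13

*Proof Sketch.* An accurate classifier must spend much more norm on the first coordinate than its Head loss requires. A joint solution can do so only if it also has a large component in the noise directions. That component overwhelms the margin on fresh Tail examples.

*Proof.* Let $e_1,e_2$ be the first two coordinate vectors, and let $\xi$ be uniform on the unit sphere of the other $d$ coordinates. Let $r$ be independent and uniform on $\{\frac14,\frac12\}$. The signed examples $\phi=yx$ are
$$\text{Head: }\ \phi=\begin{cases}r\,(e_1/\sqrt d-e_2)&\text{with probability }0.99,\\ r\,(e_1/\sqrt d+e_2)&\text{with probability }0.01,\end{cases}\qquad\text{Tail: }\ \phi=r\,(e_2-0.95\,e_1/\sqrt d+\xi).$$
All of them have norm below $1$.

**Part (a).** Except with probability $Ce^{-cn_H}$, the held-out half contains both Head types with $r=\frac14$. The anchor is then $\theta_0=160\sqrt d\,e_1$. The vector $\theta_0+156e_2$ has margins $4r$, $316r$ and $4r$ on the three types, all at least $1$. So the problem is separable and $\Delta_1\le156$. Theorem 3.10 with $\beta=0$, together with $n_H\ge n_T$, gives (a).

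**Part (b).** We work on the event that the following two conditions hold.

1. For each value of $r$, the rare type makes up at most a $0.02$ fraction of the Head samples with that value.
2. The matrix whose columns are the Tail noise vectors $\xi_1,\dots,\xi_{n_T}$ has smallest singular value at least $\frac12$.

The first condition fails with probability at most $Ce^{-cn_H}$, by Hoeffding's inequality.

For the second, the singular values of a standard Gaussian $d\times n$ matrix lie in $[\sqrt d-\sqrt n-t,\ \sqrt d+\sqrt n+t]$ with probability at least $1-2e^{-t^2/2}$ [28]. Take $t=\sqrt d/6$ and use $\sqrt{n_T}\le\sqrt d/8$. Each column norm is at most the largest singular value. Normalizing the columns therefore leaves a smallest singular value of at least $17/31>\frac12$.

Suppose that a joint solution $\theta$ and a threshold $b$ have balanced error below $\frac18$. Each class then has error below $\frac14$. Write
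$$\theta=A\sqrt d\,e_1+Be_2+\nu,\qquad\alpha=A-B,\qquad\alpha'=B-0.95A,$$
where $\nu$ lies in the noise coordinates. Note that $\alpha+\alpha'=A/20$.

*Accuracy forces small margins.* Each frequent Head point has mass $0.495$, so $r\alpha+b>0$ for both values of $r$.

A Tail example has margin $r\alpha'-b+r\langle\nu,\xi\rangle$. If $r\alpha'-b\le0$ for one value of $r$, the symmetry of $\xi$ would give Tail error at least $\frac14$. So $r\alpha'-b>0$ for both values.

Adding the Head and Tail inequalities with different values of $r$ gives $\alpha+2\alpha'>0$ and $2\alpha+\alpha'>0$. Therefore
$$A>0,\qquad-A/20<\alpha,\alpha'<A/10,\qquad0<B<1.05A .$$
Moreover, $r\alpha'-b<r(\alpha+\alpha')=rA/20$. Hence
$$\text{a Tail example is misclassified whenever }\langle\nu,\xi\rangle\le-A/20.\tag{10}$$

*The noise component is large.* By condition 1, the Head samples with a given $r$ have average score $\langle\theta,\phi\rangle$ at most
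$$r(\alpha+0.04B)\le rA/6.$$
By condition 2, there is a vector $\nu'$ in the noise coordinates with
$$\langle\nu',\xi_i\rangle=\alpha'+0.95A/6\ \text{ for all }i,\qquad\|\nu'\|\le2\sqrt{n_T}\cdot0.26A\le0.065A\sqrt d .$$
Put $v=(A/6)\sqrt d\,e_1+\nu+\nu'$. It has the same score as $\theta$ on every Tail sample, and score $rA/6$ on every Head sample. Jensen's inequality for each value of $r$, and the monotonicity of $\ell_H$, give $\mathcal L(v)\le\mathcal L(\theta)$.

Definition 3.11 now yields
$$A\sqrt d\le\|\theta\|\le3\|v\|\le0.695A\sqrt d+3\|\nu\| .$$
Thus $\|\nu\|\ge A\sqrt d/10$.

*The contradiction.* The density of a coordinate of $\xi$ is at most
$$\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}\le\sqrt{\frac d{2\pi}}.$$
By rotational invariance,
$$\Pr\big(|\langle\nu,\xi\rangle|<A/20\big)\le\frac1{\sqrt d}\sqrt{\frac d{2\pi}}<\frac12 .$$
By symmetry, $\langle\nu,\xi\rangle\le-A/20$ with probability greater than $\frac14$. By (10), the Tail error exceeds $\frac14$, a contradiction.

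Conditions 1 and 2 do not involve $\theta$, $b$ or the losses. The conclusion therefore holds for all of them simultaneously. ∎
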